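# Galerkin Neural Networks: Sharp Width Thresholds for Error Control with Arctangent Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the widths in the Galerkin neural network method of Ainsworth and Dong can grow without loss of error control. Their analysis asks each new network to match the normalized error to within $2\tau/(1-\tau)$, where $\tau<1/3$. We show that $1/3$ is a sharp threshold. Consider arctangent networks, a symmetric coercive problem on a Sobolev space of integer order, and a solution that is a polynomial plus a nonconstant trigonometric polynomial. Networks of bounded width can achieve this accuracy at every iteration if and only if $\tau>1/3$. For $\tau<1/3$ and widths $6\le n_j=O(j^\alpha)$ with $\alpha<1$, the accuracy can be maintained from a suitable initial network if and only if $\sum_j(n_1+\dots+n_j)^{-1}<\infty$. The lower bounds hold for every training method and for unrestricted parameters. The matching constructions also work for the hyperbolic tangent. They are existence results and use knowledge of the solution.

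## 1. Introduction

One way to obtain high accuracy from neural networks is to train several in succession, each correcting the error left by its predecessors. In the method of Ainsworth and Dong [1], each new network is trained to maximize the weak residual and is then added to a Galerkin basis. The value of the residual serves as an error estimator. The method has been extended to other problems [2, 10], and the multi-level and multi-stage methods of [3, 14] rest on a related idea.

The theory in [1] requires the $j$th network to approximate the normalized error to within $2\tau_j/(1-\tau_j)$. If $\tau_j\le\tau<1/3$, it shows that the error contracts and the estimator is reliable. If these tolerances sum to less than one, it also bounds the condition number of the Galerkin matrix. Universal approximation supplies widths for which the hypotheses hold, but gives no information about their size. An informal argument in [1, §2.3.1] indicates that the widths must increase, and most of the experiments there double them at each iteration. For networks of width one, the theory of the orthogonal greedy algorithm provides convergence rates [7, 9, 12], but no uniform lower bound on the ratio of estimated to true error. We know of no earlier result that identifies the widths needed for such a bound.

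The current work answers this question for arctangent networks and trigonometric solutions, a class that contains three of the test solutions in [1]. The restriction $\tau<1/3$ looks like an artifact of a proof, since contraction and reliability persist for all $\tau<\sqrt2-1$. It turns out to be exactly where bounded widths cease to suffice. At bounded width the estimator can be kept above any fraction of the true error that is less than one half, but it cannot be kept at or above one half. Beyond this threshold the widths must grow, though very slowly: widths of order $\log^p j$ suffice precisely when $p>1$. The hypothesis used in [1] for the condition number can be met precisely when $p>2$.

The summability criterion behind these exponents has a classical source. Wolff [15] found nontrivial series $\sum_k A_k/(z-z_k)$ that vanish on an open set, and Beurling [5] showed that exponential decay of the coefficients prevents this. After further work by Gonchar and Leont'eva, Sibilev [11] found the sharp condition on the decay, which is of Carleman type. Propositions 2.2 and 2.9 are analogues of those results for series whose terms are whole networks, with no restriction on poles or coefficients. We prove them directly, using the length–area method [4] for the first. The threshold at one half comes from the Galerkin step, which can make early coefficients grow exponentially and so escape the classical obstruction.

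Section 2 is arranged as follows. Sections 2.1 and 2.2 contain the two ingredients of the lower bounds, and Section 2.3 collects the approximation results used in the constructions. The threshold for bounded widths is proved in Section 2.4 and the criterion for growing widths in Section 2.5. Section 3 applies the results to particular problems and schedules.

## 2. Basic Framework & Width Thresholds

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $X=H^s(\Omega)$ for an integer $s\ge0$. Let $a$ be a symmetric, bounded, coercive bilinear form on $X$. Norms, orthogonality and the projections $P_S$ refer to $a$ unless stated otherwise. The solution $u\in X$ satisfies $a(u,v)=F(v)$ for all $v\in X$. The networks of width $n$ form the set
$$V_n=\Big\{\sum_{i=1}^n c_i\,\sigma(W_i\cdot x+b_i):\ c_i,b_i\in\mathbb R,\ W_i\in\mathbb R^d\Big\}.$$

A *run* with widths $(n_j)_{j\ge1}$ consists of an initial space $S_0$ and an infinite sequence of unit vectors $\phi_j\in V_{n_j}$. The space $S_0$ is either $\{0\}$ or the span of a unit network $\phi_0$ of any width. Set
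$$S_j=S_{j-1}+\operatorname{span}\{\phi_j\},\qquad u_j=P_{S_j}u,\qquad r_j=u-u_j,\qquad e_j=\|r_j\|.$$
In every run considered below, $e_j>0$ for all $j$. The Gram matrix of the basis functions of $S_j$ is denoted by $K^{(j)}$. We make no assumption about how the $\phi_j$ are found, so the exact maximizers of [1] are included.

The estimator of [1] is $\eta_j=F(\phi_j)-a(u_{j-1},\phi_j)=a(r_{j-1},\phi_j)$. Its effectivity, and the accuracy of the new basis function, are
$$\theta_j=\eta_j/e_{j-1}\le1,\qquad \delta_j=\|r_{j-1}/e_{j-1}-\phi_j\|.$$
They satisfy
$$\delta_j^2=2-2\theta_j,\qquad e_j\le(1-\theta_j^2)^{1/2}e_{j-1}\le\delta_je_{j-1}.\tag{2.1}$$
The convergence and reliability estimates of [1, §2.2–2.3] are deduced from the inequality
$$\delta_j\le\frac{2\tau}{1-\tau}.\tag{2.2}$$
By (2.1), inequality (2.2) with $\tau=1/3$ is equivalent to $\theta_j\ge1/2$.

We use two classes of solutions.

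- The class $\mathcal A$ consists of the nonzero finite sums $\sum_i g_i(\omega_i\cdot x)$, where $\omega_i\ne0$ and $g_i$ is real analytic near the interval $\omega_i\cdot\overline\Omega$. For $d=1$ it contains every nonzero function analytic on $\overline\Omega$.
- The class $\mathcal T$ consists of the real functions $P(x)+\sum_k a_ke^{i\xi_k\cdot x}$. Here $P$ is a polynomial, the sum is finite and nonempty, the $a_k$ are nonzero, and the $\xi_k\in\mathbb R^d$ are distinct and nonzero.

Every polynomial is a sum of ridge polynomials, so $\mathcal T\subset\mathcal A$.

Rates of convergence will be written as $e^{-L_j}$. We call a pair of sequences $(n_j)$, $(L_j)$ *admissible* if $L_0=0$ and, for some $C$ and some $0<\alpha<1$,
$$\ell_j:=L_j-L_{j-1}\ge1,\qquad L_{j+1}\le CL_j,\qquad n_j\le CL_j^\alpha\qquad(j\ge1).\tag{2.3}$$
We put $\ell_0=0$ and $N_j=n_1+\dots+n_j$, and we define $N(L)=N_j$ for $L_j\le L<L_{j+1}$. The constant $C$ may change from line to line.

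### 2.1. Size of the Galerkin Coefficients

Each Galerkin step recomputes all the earlier coefficients. How large can they become? The following lemma, valid in any Hilbert space, is where the number one half first appears.

**Lemma 2.1.**

*(a) Suppose $\theta_j\ge\theta>0$ for $j>j_0$. Write $u_J=v+\sum_{l=j_0+1}^Jc_l\phi_l$ with $v\in S_{j_0}$. Then*
$$|c_l|\le\frac{e_{l-1}}{\theta}\sum_{i=0}^{J-l}(2\theta)^{-i}.$$

*(b) If $K^{(J)}$ is invertible, the coefficient of $\phi_l$ in $u_J$ satisfies $|c_l|\le(\operatorname{cond}K^{(J)})^{1/2}e_{l-1}$ for $1\le l\le J$.*

*Proof.* (a) Let $j>j_0$ and $d_j=\operatorname{dist}(\phi_j,S_{j-1})$. Since $r_{j-1}\perp S_{j-1}$, we have $d_j\ge\theta_j$. Put $q_j=(\phi_j-P_{S_{j-1}}\phi_j)/d_j$, and let $\alpha_j$ be the angle between $r_{j-1}$ and $q_j$. Then $\cos\alpha_j=\theta_j/d_j$ and $e_j=e_{j-1}\sin\alpha_j$, so
$$\frac{e_j}{e_{j-1}d_j}=\frac{\sin\alpha_j\cos\alpha_j}{\theta_j}\le\frac1{2\theta}.\tag{2.4}$$

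Fix $l$. Define $g_l=q_l/d_l$ and $g_j=g_{j-1}-a(g_{j-1},\phi_j)q_j/d_j$ for $j>l$. Then $g_j\in S_j$ is orthogonal to $S_{l-1}$ and to $\phi_{l+1},\dots,\phi_j$, and $a(g_j,\phi_l)=1$. From $|a(g_{j-1},\phi_j)|^2\le(1-d_j^2)\|g_{j-1}\|^2$ we obtain $\|g_j\|\le\|g_{j-1}\|/d_j$. Hence
$$|c_l|=|a(g_J,u)|\le\sum_{j=l}^J|a(g_j,q_j)|\,|a(u,q_j)|\le\sum_{j=l}^J\frac{e_{j-1}}{d_l\cdots d_j}.$$
By (2.4), the term with index $j$ is at most $e_{l-1}(2\theta)^{l-j}/\theta$.

(b) Let $g\in S_J$ be the dual basis vector corresponding to $\phi_l$. Then $c_l=a(g,u)=a(g,r_{l-1})$. Also $\|g\|^2\le1/\lambda_{\min}(K^{(J)})\le\operatorname{cond}K^{(J)}$, because $K^{(J)}$ has unit diagonal. ∎

### 2.2. A Lower Bound for Sums of Networks

If $\theta\ge1/2$, Lemma 2.1 expresses $u_J$ as a sum of networks with rapidly decreasing norms. The next result limits the accuracy of any such sum.

**Proposition 2.2.** *Let $\sigma=\arctan$ and $u\in\mathcal T$. Let $(n_j),(L_j)$ be admissible, and fix $c>0$ and $n_0\in\mathbb N$. Suppose that $B\ge16$, $J\ge1$, and that $v_l\in V_{n_l}$, $0\le l\le J$, satisfy*
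$$\|v_l\|\le Be^{-cL_l},\qquad\Big\|u-\sum_{l=0}^Jv_l\Big\|\le Be^{-cL_J}.$$
*Then, with $C$ independent of $B$, $J$ and the $v_l$,*
$$\int_{L_1}^{L_J}\frac{dL}{N(L)+L}\le C\log\log B.\tag{2.5}$$

*Proof.* We begin with two facts about rational functions.

**(i)** *If $g\in C^1[-1,1]$ is real and $g'$ is rational of degree at most $m$, then $|g'|\le16(m+1)\|g\|_{L^2}$ outside a set of measure $1/2$.*

Put $t=2\|g\|_{L^2}$. The set $\{|g|>t\}$ has measure at most $1/4$. Since $g$ has at most $m+1$ intervals of monotonicity, $\int_{\{|g|\le t\}}|g'|\le2t(m+1)$. Chebyshev's inequality gives (i).

**(ii)** *Let $Q$ be rational of degree at most $m$, with $|Q|\le1$ on a subset of $[-1,1]$ of measure at least $1$. If $z$ is at distance at least $\rho\in(0,1]$ from every pole, then $|Q(z)|\le(C(1+|z|)^2/\rho)^m$.*

Write $Q=P_1/P_2$, where $P_2$ has a factor $z-\zeta$ for each pole with $|\zeta|\le2$ and a factor $1-z/\zeta$ for each other finite pole. Then $|P_2|\le3^m$ on $[-1,1]$. The inequalities of Remez and Bernstein [6] show that a polynomial of degree $m$, bounded by one on a subset of $[-1,1]$ of measure $1$, is bounded by $(C(1+|z|))^m$ everywhere. This applies to $3^{-m}P_1$. Each factor of $P_2(z)$ has modulus at least $\rho/(1+|z|)$, which gives (ii).

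*Step 1: restriction to a line.* Choose a direction $\omega$ for which the numbers $\xi_k\cdot\omega$ are distinct and nonzero. Fix a cube in $\Omega$ with an edge parallel to $\omega$, and parametrize each segment that crosses it in this direction by $x\in[-1,1]$. Put $r=u-\sum_lv_l$. Since $L_l\ge l$,
$$e^{cL_J}\|r\|_{L^2(\Omega)}^2+\sum_le^{cL_l}\|v_l\|_{L^2(\Omega)}^2\le CB^2.$$
By Fubini's theorem, there is a segment on which
$$\|v_l\|_{L^2(-1,1)}\le CBe^{-cL_l/2}\ \text{ for all }l,\qquad\|r\|_{L^2(-1,1)}\le CBe^{-cL_J/2}.$$

Let $f$ and $Q_l$ be the derivatives of $u$ and $v_l$ along this segment, continued to complex arguments. Put $h=f-\sum_lQ_l$. Each $Q_l$ is rational of degree at most $2n_l$. The function $f$ is a polynomial plus a sum of exponentials, whose frequencies and coefficient moduli do not depend on the segment.

We work on the rays
$$z=x(1+y)+iy,\qquad -1\le x\le1,\quad y\ge0.$$
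The exponential with the most negative frequency dominates on them. Hence $|f(z)|\ge e^{c_0y}$ for $y\ge y_0$, where $c_0>0$ and $y_0$ do not depend on the segment.

Set $R=A\log B$, where $A$ is a large constant. We may assume that $L_J\ge R$, since otherwise (2.5) is immediate. For $L\ge R$, the function $f$ has a Taylor polynomial $f_L$ of degree at most $CL$ such that $|f-f_L|\le e^{-cL}$ on $|z|\le3R$.

*Step 2: good rays.* Surround each pole of $Q_l$ by a disc of radius $\rho_l=(100\,n_l(l+1)^2)^{-1}$. The rays meeting a disc of radius $\rho$ correspond to a set of $x$ of measure at most $3\rho$. All the discs together therefore exclude a set of measure less than $1/2$.

On the remaining rays, for $y\le R$, facts (i) and (ii) and conditions (2.3) give
$$\begin{aligned}\log|Q_l(z)|&\le\log B-\tfrac c2L_l+C(1+L_l^\alpha)\log(R+L_l)\\&\le\log B+C(\log R)^{1/(1-\alpha)}-\tfrac c3L_l,\end{aligned}$$
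where the second line uses Young's inequality. If $A$ is large enough, it follows that
$$\sum_{l:\,L_l\ge L}|Q_l(z)|\le e^{c_0R/2-cL/3}\qquad(L\ge0).\tag{2.6}$$
In particular, $|h|\ge e^{c_0R}-e^{c_0R/2}\ge1$ at height $y=R$.

Next apply (i) to the primitive of $f_{L_J}-\sum_lQ_l$ that agrees with $r$ at $0$. Its $L^2$ norm is at most $CBe^{-cL_J/2}$, and its derivative has degree at most $CL_J^2$. Thus, outside a set of measure $1/2$,
$$|h(x)|\le e^{c_0R/2-cL_J/3}.\tag{2.7}$$
There remains a set of $x$ of measure at least $1$ for which both (2.6) and (2.7) hold. Call the corresponding rays, truncated at $y=R$, *good*.

*Step 3: length and area.* Put $A'=\max\{1,6c_0/c\}$, and let $L$ be a power of two with $A'R\le L\le L_J$. The rational function
$$h_L=f_L-\sum_{l:\,L_l\le L}Q_l$$
has degree at most $C(N(L)+L)$. On good rays $|h-h_L|\le2e^{-cL/4}$, and at their feet $|h|\le e^{-cL/4}$.

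Let $G_L$ be the set of points on good rays at which $e^{-cL/8}<|h|<e^{-cL/16}$. These sets are disjoint for different $L$. Since $L\ge A$ is large, $1/2\le|h_L/h|\le2$ on $G_L$.

Every good ray contains an interval in $G_L$ along which $\log|h|$ increases by $cL/16$. Along this interval $\log|h_L|$ increases by at least $cL/32$. The element of area is $(1+y)\,dx\,dy$, and $|dz|\le\sqrt2\,dy$ on each ray. Integration over the good rays and the Cauchy–Schwarz inequality give
$$\Big(\frac{cL}{32}\Big)^2\le2\iint_{G_L}\Big|\frac{h_L'}{h_L}\Big|^2(1+y)\,dx\,dy\;\iint_{G_L}\frac{dx\,dy}{1+y}.$$

The function $h_L$ takes each value at most $\deg h_L$ times. It maps $G_L$ into an annulus over which $|w|^{-2}$ has integral at most $CL$. The first integral is therefore at most $CL(N(L)+L)$, and so
$$\frac{L}{N(L)+L}\le C\iint_{G_L}\frac{dx\,dy}{1+y}.$$
Since the $G_L$ are disjoint, the right sides sum to at most $2C\log(1+R)$. As $N$ is nondecreasing, this bounds the part of the integral in (2.5) above $2A'R$. The rest is at most $\log(2A'R)$. ∎

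**Remark 2.3.** An additive scheme $u_j=u_{j-1}+v_j$ satisfies $\|v_j\|\le\|u-u_{j-1}\|+\|u-u_j\|$. Proposition 2.2 therefore also applies to multi-stage methods whose stages are shallow arctangent networks, with no hypothesis on an estimator.

### 2.3. Approximation by Small Networks

Throughout this section $\sigma$ is $\arctan$ or $\tanh$. We need two kinds of two-neuron networks. The first kind, which we call *bumps*, supplies nearly orthogonal directions.

**Lemma 2.4.** *For every finite-dimensional $S\subset X$ and every $\varepsilon>0$, there is a unit vector $b\in V_2$ with $\|P_Sb\|\le\varepsilon$.*

*Proof.* We may assume that $0\in\Omega$. The function $\psi(t)=\sigma(t+1)-\sigma(t)$ is integrable, and $\psi^{(s)}\not\equiv0$. As $\beta\to\infty$, the network $\psi(\beta x_1)$ has $L^1(\Omega)$ norm $O(\beta^{-1})$, while its energy norm is at least a constant multiple of $\beta^{s-1/2}$. After normalization it tends to zero in $L^1$, and hence weakly in $X$. ∎

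The second kind approximates analytic functions. Let
$$\Pi_t=\{z\in\mathbb C:\ |\operatorname{Re}z|\le1+t,\ |\operatorname{Im}z|\le t\}.$$
Let $\mathcal H_t$ be the space of functions that are holomorphic near $\Pi_t$ and real on the real axis, with norm $|f|_t=\max_{\Pi_t}|f|$.

**Lemma 2.5.** *Fix $0<t_0\le1$. There are $C,c>0$ with the following property. If $t_0\le t-\Delta<t\le2t_0$, $f\in\mathcal H_t$ and $M\in\mathbb N$, then there are $3M$ univariate two-neuron networks $p_k\in\mathcal H_{t-\Delta}$ such that*
$$\sum_k|p_k|_{t-\Delta}\le C\Delta^{-1}|f|_t,\qquad\Big|f-\sum_kp_k\Big|_{t-\Delta}\le C\Delta^{-2}e^{-cM\Delta}|f|_t.$$

*Proof.* We use the standard estimate for the $M$-point Gauss–Legendre rule [13, Theorem 19.3]. Its weights are positive. On a segment of length at most $6$, its error is at most $C\Delta^{-1}e^{-cM\Delta}$ for an integrand that is holomorphic and bounded by one within distance $\Delta/4$ of the segment.

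Put $t'=t-\Delta/2$ and let $z\in\Pi_{t-\Delta}$. It suffices to find terms $p_k$ that are uniform limits on $\Pi_{t-\Delta}$ of two-neuron networks in $\mathcal H_{t-\Delta}$.

Let $\sigma=\arctan$. In Cauchy's formula on $\partial\Pi_{t'}$, apply the rule to the three segments in the upper half-plane and to their mirror images. This gives the required estimates, with $3M$ terms of the form
$$\frac{\gamma}{\zeta-z}+\frac{\overline\gamma}{\overline\zeta-z},\qquad\zeta\in\partial\Pi_{t'},\quad\operatorname{Im}\zeta>0.\tag{2.8}$$
The neuron
$$\sigma_\zeta(z)=\arctan\frac{z-\operatorname{Re}\zeta}{\operatorname{Im}\zeta}=\frac1{2i}\log\frac{\zeta-z}{z-\overline\zeta}$$
is holomorphic off two vertical half-lines that miss $\Pi_{t-\Delta}$. The term (2.8) is the limit of $(\sigma_{\zeta+2i\gamma\varepsilon}-\sigma_\zeta)/\varepsilon$ as $\varepsilon\to0$ through real values.

Let $\sigma=\tanh$, and put $\beta=\pi/(2t')$. The residue theorem gives
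$$f(z)=\frac{\beta}{2\pi i}\oint_{\partial\Pi_{t'}}f(\zeta)\coth(\beta(\zeta-z))\,d\zeta.$$
The horizontal sides contribute
$$\frac\beta{2\pi i}\int_{-1-t'}^{1+t'}\big[f(\xi-it')-f(\xi+it')\big]\tanh(\beta(\xi-z))\,d\xi.$$
For $\xi$ within $\Delta/4$ of the segment, the integrand is holomorphic and bounded by $C|f|_t/\Delta$. The quadrature rule gives $M$ neurons with real coefficients.

On the vertical sides, expand $\coth$ in exponentials. The contributions are $\sum_{l\ge0}\gamma_l^\pm e^{2l\beta(\pm z-1-t')}$, where the $\gamma_l^\pm$ are real and $|\gamma_l^\pm|\le|f|_t$. The $l$th term is bounded by $e^{-l\beta\Delta}|f|_t$, and we retain the terms with $l<M$. Each is a limit of two-neuron networks, because constants are neurons and
$$e^{2wz}=\lim_{b\to\infty}\tfrac12e^{2b}\big(1+\tanh(wz-b)\big).\qquad∎$$

Let $u\in\mathcal A$. After affine changes of variable, its profiles $g_i$ lie in $\mathcal H_{2t_0}$ for some $t_0$. By Cauchy's estimates, a ridge function with profile $p$ has energy norm at most $C|p|_{t_0}$. Lemma 2.5 with $\Delta=t_0$ thus shows that, for every $\Lambda\ge1$, there are at most $C\Lambda$ networks $p_k\in V_2$ with
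$$\sum_k\|p_k\|\le C,\qquad\Big\|u-\sum_kp_k\Big\|\le e^{-\Lambda}.\tag{2.9}$$

### 2.4. Error Control at Bounded Width

When $\theta<1/2$, Lemma 2.1 leaves room for the coefficients to grow exponentially. Can such growth be put to use? We shall divide a wide correction into many narrow pieces, attach a tiny multiple of each piece to a basis function, and let later Galerkin steps amplify the pieces to their full size.

We first describe the geometry. For $0<x<1$ write $\hat x=\sqrt{1-x^2}$. Let $\lambda=1/\sqrt2$ and $0<\mu<\lambda$, and put
$$\gamma=\frac{\hat\lambda\hat\mu}{1-\lambda\mu}\in\Big(\frac12,1\Big),\qquad\text{so that}\qquad\hat\gamma=\frac{\lambda-\mu}{1-\lambda\mu}.$$
The run is divided into phases $\nu=1,2,\dots$, where phase $\nu$ has $M_\nu+1$ steps and $M_\nu\ge1$.

**Lemma 2.6.** *Let the vectors $w_\circ$ and $w_1^\nu,\dots,w_{M_\nu}^\nu,w_*^\nu$, $\nu\ge1$, be the images of an orthonormal family under a linear map $T$. Assume that $\|Tv-v\|\le\varepsilon\|v\|$ on the closed span of that family, where $\varepsilon\le1/100$. Let $0<\kappa\le1$, and suppose that $y^\nu$ and a bounded sequence $z^\nu$ satisfy*
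$$\begin{aligned}u&=w_\circ+\kappa z^1,\\ y^\nu&=\hat\mu\sum_{i=1}^{M_\nu}\mu^{i-1}w_i^\nu+\mu^{M_\nu}w_*^\nu,\\ z^\nu&=\hat\lambda\sum_{i=1}^{M_\nu}\lambda^{i-1}w_i^\nu+\lambda^{M_\nu}\big(\gamma w_*^\nu+\hat\gamma z^{\nu+1}\big).\end{aligned}\tag{2.10}$$
*Take $S_0=\{0\}$, and take as basis functions the normalizations of*
$$w_\circ;\quad y^1,-w^1_1,\dots,-w^1_{M_1};\quad y^2,-w_1^2,\dots,-w^2_{M_2};\quad\dots$$
*Then $\theta_j\ge\hat\lambda\mu-C\sqrt\varepsilon$ for all $j$, where $C$ is an absolute constant.*

*Proof.* The recurrence for $z^\nu$ has exactly one bounded solution, which is a convergent series in the vectors $w$. Every vector in (2.10) is therefore the image under $T$ of the corresponding vector for the orthonormal family.

Suppose first that $T$ is the identity. Then $z^\nu$ is a unit vector in the closed span of the vectors of phases $\nu,\nu+1,\dots$. The first step has effectivity $(1+\kappa^2)^{-1/2}>1/2$ and leaves the error $\kappa z^1$.

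Assume that phase $\nu$ begins with the error $Ez^\nu$, $E>0$, and with the Galerkin space spanned by all earlier vectors $w$. Drop the index $\nu$. Put $y_M=w_*$ and $z_M=\gamma w_*+\hat\gamma z^{\nu+1}$, and define
$$y_{i-1}=\hat\mu w_i+\mu y_i,\qquad z_{i-1}=\hat\lambda w_i+\lambda z_i.$$
These are unit vectors, with $y_0=y^\nu$ and $z_0=z^\nu$. Since $\gamma=\hat\lambda\hat\mu+\lambda\mu\gamma$, we have $a(y_i,z_i)=\gamma$ for all $i$. In particular, the step that adds $y^\nu$ has effectivity $\gamma>1/2$.

The vectors $y^\nu,w_1,\dots,w_i$ have the same span as $w_1,\dots,w_i,y_i$. Once they have been added, the error is $E\lambda^i(z_i-\gamma y_i)$, of norm $E\lambda^i\hat\gamma$. For $i<M$, the next step therefore has effectivity
$$\frac{a(z_i-\gamma y_i,-w_{i+1})}{\hat\gamma}=\frac{\gamma\hat\mu-\hat\lambda}{\hat\gamma}=\hat\lambda\mu.$$
The phase ends with the error $E\lambda^M\hat\gamma z^{\nu+1}$ and with $w_1,\dots,w_M,w_*$ in the Galerkin space. This completes the induction.

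For general $T$, let $\tilde r_j$ be the error just computed. Then $T\tilde r_j-r_j\in S_j$ and $\|r_j\|\ge(1-\varepsilon)\|\tilde r_j\|$. Hence
$$\|T\tilde r_j-r_j\|^2=\|T\tilde r_j\|^2-\|r_j\|^2\le4\varepsilon\|\tilde r_j\|^2.$$
Both the normalized errors and the normalized basis functions thus change by $O(\sqrt\varepsilon)$. ∎

We can now prove the first main result.

**Theorem 2.7.**

*(a) Let $\sigma$ be $\arctan$ or $\tanh$, let $u\in\mathcal A$, and let $\theta<1/2$. There is a run with $S_0=\{0\}$ and bounded widths such that $\theta_j\ge\theta$ for all $j$.*

*(b) Let $\sigma=\arctan$ and $u\in\mathcal T$. In every run with bounded widths, $\theta_j<1/2$ for infinitely many $j$.*

*Consequently, for $\sigma=\arctan$, $u\in\mathcal T$ and $0<\tau<1$, a run with bounded widths satisfying (2.2) for all $j$ exists if and only if $\tau>1/3$.*

*Proof.* (a) We may assume that $\|u\|=1$. Choose $\mu\in(0,\lambda)$ with $\hat\lambda\mu>\theta$. We construct vectors as in Lemma 2.6 for which the basis functions have bounded width. Let $D\ge2$ be a large integer. None of the constants below depends on $D$.

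*Step 1: scales.* For an integer $G\ge2$, set
$$M_\nu=DG^{\nu+1},\qquad E_1=\kappa=\lambda^D,\qquad E_{\nu+1}=\hat\gamma\lambda^{M_\nu}E_\nu.$$
There is a constant $C_1$, depending only on $\mu$, such that $\mu^{-1}\le e^{C_1}$ and $E_\nu^{-1}\le\exp(C_1DG^\nu)$. Fix $G$ so that
$$G\log(\lambda/\mu)\ge2C_1+1.\tag{2.11}$$
By (2.9), there is a sum $U_\nu$ of at most $CDG^\nu$ two-neuron networks, whose norms add up to at most $C$, such that
$$\|u-U_\nu\|\le e^{-DG^\nu}E_{\nu+1}.\tag{2.12}$$
Grouping the terms, we obtain
$$U_{\nu+1}-U_\nu=\sum_{0\le k<G^\nu}p_k^\nu,\qquad\sum_k\|p_k^\nu\|\le C,$$
where each $p_k^\nu$ has width at most $CD$. Put $p_k^\nu=0$ for $k\ge G^\nu$.

Using Lemma 2.4, choose bumps $b_1^\nu,\dots,b_{M_\nu}^\nu,b_*^\nu$, $\nu\ge1$, one after another. We require that Gram–Schmidt orthonormalization, starting from $u$, move them by a total distance of at most $\lambda^D$. The resulting orthonormal family is the one to be used in Lemma 2.6.

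*Step 2: the vectors.* Fix $\nu$, drop it from the notation where possible, and put $m=G^{\nu+1}$, so that $M=mD$. For $0\le k<m$ define
$$Y_k=\hat\mu\sum_{i=1}^D\mu^{i-1}b_{kD+i},\qquad Z_k=\hat\lambda\sum_{i=1}^D\lambda^{i-1}b_{kD+i},\qquad\chi_k=\frac{(\mu/\lambda)^M}{\gamma E_\nu}\,\mu^{-kD}p_k.$$
Also put $Y_m=b_*$ and $Z_m=\gamma b_*+\hat\gamma Z_0^{\nu+1}$.

Let $w_i=b_i+\xi_i$ for $1\le i\le M$. The corrections $\xi_i$ vanish except at the first two positions of each block of length $D$, where they solve
$$\begin{aligned}\hat\mu\,(\xi_{kD+1}+\mu\,\xi_{kD+2})&=-\mu^DY_{k+1}-\chi_k,\\ \hat\lambda\,(\xi_{kD+1}+\lambda\,\xi_{kD+2})&=-\lambda^DZ_{k+1}.\end{aligned}\tag{2.13}$$
The matrix of this system is invertible and independent of $D$. Finally, set
$$w_\circ=U_1-\kappa Z_0^1,\qquad w_*=b_*+\frac{U_{\nu+1}-U_\nu}{\gamma\lambda^ME_\nu},\qquad y^\nu=Y_0,\qquad z^\nu=Z_0+\frac{u-U_\nu}{E_\nu}.$$
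The sequence $z^\nu$ is bounded by (2.12), and $u=w_\circ+\kappa z^1$. Summing block by block and using (2.13), we find
$$\begin{aligned}\hat\mu\sum_{i=1}^M\mu^{i-1}w_i&=\sum_{k<m}\mu^{kD}(Y_k-\mu^DY_{k+1}-\chi_k)=Y_0-\mu^Mw_*,\\ \hat\lambda\sum_{i=1}^M\lambda^{i-1}w_i&=\sum_{k<m}\lambda^{kD}(Z_k-\lambda^DZ_{k+1})=Z_0-\lambda^MZ_m.\end{aligned}$$
Moreover,
$$\lambda^M(\gamma w_*+\hat\gamma z^{\nu+1})=\lambda^MZ_m+\frac{(U_{\nu+1}-U_\nu)+(u-U_{\nu+1})}{E_\nu}.$$
These identities give (2.10).

*Step 3: near orthonormality.* Only the $\chi_k$ with $k<G^\nu$ can be nonzero. By (2.11),
$$\sum_k\|\chi_k\|\le C\exp\big((2C_1-G\log(\lambda/\mu))DG^\nu\big)\le Ce^{-DG^\nu}.$$
By (2.12), $\|w_*-b_*\|\le Ce^{-DG^\nu}$ and $\|w_\circ-u\|\le C\lambda^D$. Summed over all phases, these perturbations and the errors of orthonormalization amount to at most $C\lambda^D$.

It remains to consider the terms $\mu^DY_{k+1}$ and $\lambda^DZ_{k+1}$ in (2.13). Each is a combination of bumps whose coefficient vector has Euclidean norm at most $\lambda^D$. Different blocks, in the same phase or in different phases, involve disjoint sets of bumps here. These terms therefore contribute an operator of norm at most $C\lambda^D$.

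Lemma 2.6 thus applies with $\varepsilon=C\lambda^D$, and $\theta_j\ge\theta$ for all $j$ once $D$ is large. Each of $w_\circ$, $y^\nu$ and $w_i^\nu$ has width at most $CD$. The wide networks $w_*^\nu$ are never used as basis functions. This proves (a).

(b) Suppose that $n_j\le n$ for all $j$ and that $\theta_j\ge1/2$ for $j>j_0$. By (2.1), $e_j\le C(\sqrt3/2)^j$. Lemma 2.1(a) gives $|c_l|\le2Je_{l-1}$, and hence the component $v\in S_{j_0}$ of $u_J$ has norm at most $CJ$. Its width is bounded independently of $J$.

Apply Proposition 2.2 with $L_j=j$ and $B=CJ$. Take $v_0=v$, take $v_l=0$ for $1\le l\le j_0$, and take $v_l=c_l\phi_l$ for $l>j_0$. We obtain
$$\frac{\log J}{n+1}\le C\log\log(CJ),$$
which is false for large $J$. The final assertion follows from (2.1). ∎

For $\theta>0$, the runs in part (a) converge geometrically. The next result shows that, for arctangent networks, this always comes with severe ill-conditioning.

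**Corollary 2.8.** *Let $\sigma=\arctan$ and $u\in\mathcal T$. If a run with bounded widths satisfies $e_j\le Cq^j$ for some $0<q<1$, then there is $\beta>0$ such that $\operatorname{cond}K^{(J)}\ge\exp(J^\beta)$ for all large $J$.*

*Proof.* We may assume that $K^{(J)}$ is invertible. By Lemma 2.1(b), Proposition 2.2 applies with $L_j=j$ and $B=C(\operatorname{cond}K^{(J)})^{1/2}$. It gives $\log J\le C\log\log B$. ∎

### 2.5. Growth of the Network Widths

How fast must the widths grow if the effectivity is to stay above one half? The answer is governed by the condition
$$\sum_{j\ge1}\frac{L_{j+1}-L_j}{N_j}=\int_{L_1}^\infty\frac{dL}{N(L)}<\infty.\tag{2.14}$$
We first show that (2.14) yields a series expansion. As in the classical constructions of Wolff series, the singularities move slightly closer to the domain at each stage.

**Proposition 2.9.** *Let $\sigma$ be $\arctan$ or $\tanh$, and let $u\in\mathcal A$. Let $(n_j),(L_j)$ be admissible, with $n_j\ge6$, and assume (2.14). For all $A\ge1$ and $\varepsilon>0$, there are a network $p_0$ and networks $p_j\in V_{n_j-4}$, $j\ge1$, such that*
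$$\Big\|u-\sum_{i=0}^jp_i\Big\|\le\varepsilon e^{-AL_j}\qquad(j\ge0).$$

*Proof.* Let $u$ have $m$ ridge profiles, all in $\mathcal H_{2t_0}$. For $2^\nu\ge L_1$, put
$$x_\nu=2^{-\nu}+\sum_{k\ge\nu}\frac{2^{(\nu+k)/2}}{N(2^k)},\qquad M_\nu=\Big\lfloor\frac{2^\nu}{100\,m\,x_\nu}\Big\rfloor.$$
Condition (2.14) gives $\sum_k2^k/N(2^k)<\infty$, and hence $\sum_\nu x_\nu<\infty$. For $\nu\le k$ we have $100\,mM_\nu\le2^{(\nu-k)/2}N(2^k)$. Therefore
$$3m\sum_{\nu\le k}M_\nu\le N(2^k)/7.\tag{2.15}$$

Let $\Delta_\nu=A_1x_\nu$. Choose $A_1\ge1$ so large that, with the constants of Lemma 2.5,
$$C\Delta_\nu^{-2}e^{-cM_\nu\Delta_\nu}\le e^{-2A2^\nu}$$
for all large $\nu$. Take $\nu_0$ large enough that this holds for $\nu\ge\nu_0$ and that $\sum_{\nu\ge\nu_0}\Delta_\nu\le t_0/2$.

By Lemma 2.5, each profile can be approximated by a network to within $e^{-2A2^{\nu_0}}$ in $\mathcal H_{3t_0/2}$. These networks make up $p_0$. Now apply the lemma to the successive remainders, with parameters $M_\nu,\Delta_\nu$ for $\nu=\nu_0,\nu_0+1,\dots$. By induction, the remainder entering stage $\nu$ is at most $e^{-2A2^\nu}$ on its rectangle, and every rectangle contains $\Pi_{t_0}$. Stage $\nu$ thus produces $3mM_\nu$ two-neuron networks, whose energy norms sum to at most $C2^\nu e^{-2A2^\nu}$.

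List these networks stage by stage and allot them in order to $p_1,p_2,\dots$, giving $\lfloor(n_j-4)/2\rfloor\ge n_j/7$ of them to $p_j$. By (2.15), a network of stage $\nu$ goes to an index $j$ with $L_j\le2^\nu$. The error after index $j$ is therefore at most
$$\sum_{\nu\ge\nu_0,\ 2^\nu>L_j}C2^\nu e^{-2A2^\nu}.$$
This is at most $\varepsilon e^{-AL_j}$ if $\nu_0$ is large enough. ∎

The second main result shows that (2.14) is both necessary and sufficient.

**Theorem 2.10.** *Let $(n_j),(L_j)$ be admissible, with $n_j\ge6$.*

*(a) Let $\sigma=\arctan$ and $u\in\mathcal T$. Suppose that a run with widths $(n_j)$ satisfies $e_j\le Ce^{-cL_j}$ for some $c>0$. If either $\liminf_j\theta_j>1/2$ or $\sup_j\operatorname{cond}K^{(j)}<\infty$, then (2.14) holds.*

*(b) Let $\sigma$ be $\arctan$ or $\tanh$, let $u\in\mathcal A$, and assume (2.14). For every $\varepsilon>0$ there is a run with widths $(n_j)$, starting from a suitable initial network, such that for all $j\ge1$*
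$$e_j\le e^{-L_j}\|u\|,\qquad\delta_j\le\varepsilon\,(e^{-\ell_{j-1}}+e^{-\ell_j}),\qquad\operatorname{cond}K^{(j)}\le1+\varepsilon.$$

*Proof.* (a) Under either hypothesis, Lemma 2.1 gives $|c_l|\le Ce_{l-1}$ for $j_0<l\le J$, with $C$ and $j_0$ independent of $J$. By (2.3), $e_{l-1}\le Ce^{-c'L_l}$ for some $c'>0$. As in the proof of Theorem 2.7(b), Proposition 2.2 applies, now with $B$ independent of $J$. Hence
$$\int_{L_1}^\infty\frac{dL}{N(L)+L}<\infty.$$
The integrand is decreasing, so $L/(N(L)+L)\to0$. Thus $N(L)\ge L$ for large $L$, and (2.14) follows.

(b) Assume that $\|u\|=1$, and let $\kappa>0$ be small. The constants in this proof are absolute. Put
$$\kappa_j=\kappa e^{-\ell_j},\qquad E_{-1}=1,\qquad E_j=\kappa_jE_{j-1}=\kappa^{j+1}e^{-L_j}\qquad(j\ge0).$$
Since $j\le L_j$, Proposition 2.9 provides a series whose remainders $R_j=u-\sum_{i\le j}p_i$ satisfy $\|R_j\|\le\kappa e^{-L_j}E_j$.

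Set $f_{-1}=u$ and $f_j=b_j+R_j/E_j$ for $j\ge0$. Here $b_j$ is a bump whose projection on the span of $f_{-1},\dots,f_{j-1}$ has norm at most $\kappa e^{-L_j}$. Orthonormalizing the $f_j$ gives vectors $o_j$ with $o_{-1}=u$ and
$$\|f_j-o_j\|\le C\kappa e^{-L_j}\le C\kappa_j\qquad(j\ge0).\tag{2.16}$$

Let $w_j=f_{j-1}-\kappa_jf_j$ and $\phi_j=w_j/\|w_j\|$ for $j\ge0$. Then $w_0=p_0-\kappa b_0$ is a network, and
$$w_j=b_{j-1}-\kappa_jb_j+p_j/E_{j-1}\in V_{n_j}\qquad(j\ge1).$$
The map $o_{j-1}\mapsto w_j$ differs from the identity by a weighted shift of norm $\kappa$ and by the summable errors in (2.16). It is therefore within $C\kappa$ of the identity, and $\operatorname{cond}K^{(j)}\le1+C\kappa$.

Since $u-E_jf_j=\sum_{i=0}^jE_{i-1}w_i\in S_j$, we have $r_j=E_j(f_j-P_{S_j}f_j)$. In any unit vector of $S_j$, the coefficient of $w_j$ has modulus at most $2$. Also $o_j\perp w_i$ for $i<j$, and $|a(o_j,w_j)|\le2\kappa_j$. Hence $\|P_{S_j}o_j\|\le4\kappa_j$. Together with (2.16), this gives
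$$\|r_j/E_j-o_j\|\le C\kappa_j,\qquad\|w_{j+1}-o_j\|\le C(\kappa_j+\kappa_{j+1}).$$
Thus $0<e_j\le2E_j$ and $\delta_{j+1}\le C(\kappa_j+\kappa_{j+1})$. The result follows on taking $\kappa$ small. ∎

## 3. Applications

### 3.1. Model Problems

Three of the examples in [1] have solutions in $\mathcal T$: fitting a sum of four sines in $L^2(0,1)$, the string with a sinusoidal load in $H^1(0,1)$, and the beam with a sinusoidal load in $H^2(0,1)$. Their bilinear forms are coercive for each fixed positive value of the boundary parameters. An example in higher dimensions is $u=\prod_i\cos(\pi x_i)$ for the Neumann problem $-\Delta u+u=f$ on the unit cube.

With the arctangent activation, all the results of Section 2 apply to these problems. With the hyperbolic tangent, which is used in the experiments of [1], Theorems 2.7(a) and 2.10(b) apply.

### 3.2. Width Schedules

The following corollary states the criterion in terms of the hypotheses of [1].

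**Corollary 3.1.** *Let $\sigma=\arctan$, $u\in\mathcal T$, $0<\tau<1/3$ and $p>0$. The initial network may have any width.*

*(a) Let $6\le n_j=O(j^\alpha)$ with $\alpha<1$. A run satisfying (2.2) for all $j$ exists if and only if $\sum_j1/N_j<\infty$. For $n_j=6+\lfloor\log^pj\rfloor$, this means $p>1$.*

*(b) For $n_j=6+\lfloor\log^pj\rfloor$, a run with $\sum_j\delta_j<1$ exists if and only if $p>2$.*

*(c) For $n_j=6+\lfloor j^p\rfloor$, no run satisfying (2.2) for all large $j$ has $e_j=O(e^{-cN_j})$ with $c>0$.*

*Proof.* By (2.1), inequality (2.2) keeps $\theta_j$ above a constant greater than $1/2$ and forces geometric convergence. Part (a) is therefore Theorem 2.10 with $L_j=j$.

For (b), take $\ell_j=1+2\log j$. Then (2.14) holds exactly when $p>2$, and in that case Theorem 2.10(b) gives the run. Conversely, suppose that $\sum_j\delta_j<1$. Then $\theta_j\to1$, and the arithmetic–geometric mean inequality gives
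$$e_j\le e_0\prod_{i\le j}\delta_i\le e_0\,j^{-j}\le Ce^{-L_j/3}.$$
Theorem 2.10(a) now gives $p>2$.

For (c), the choice $L_j=N_j$ is admissible and violates (2.14). ∎

Part (c) shows the cost of crossing the threshold. By Theorem 2.7(a), there is a run of bounded width whose estimator always reports at least $49\%$ of the error, and which converges exponentially in the total number of neurons. If $51\%$ is required, exponential convergence is impossible for each of these polynomial schedules, whatever its degree.

## 4. Conclusions

For arctangent networks and solutions in $\mathcal T$, the constant $1/3$ in the analysis of Ainsworth and Dong is the exact boundary for error control at bounded width. For $\tau>1/3$, the Galerkin step can assemble wide corrections from narrow basis functions, at the price of an ill-conditioned matrix. For $\tau\le1/3$ the widths must be unbounded. For $\tau<1/3$ and admissible schedules with widths at least six, condition (2.14) determines how they must grow.

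Two questions remain open. First, the lower bounds use the fact that an arctangent neuron has a rational derivative. A hyperbolic tangent neuron has infinitely many poles, and we have not proved that the constructions are optimal for that activation. Second, the constructions use the solution itself, allow unbounded parameters, and need not maximize the residual. Exact maximization obeys our lower bounds, but it may require faster growth of the widths.
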